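# Exact Parameter Synthesis for Perfect Timed Opacity in Regenerative Stochastic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duration of a run may tell an attacker whether a private location was visited. Timed opacity compares the *sets* of private and public durations, but an attacker who repeats measurements also sees their frequencies. We call a stochastic timed automaton *perfectly opaque* when private and public runs have the same distribution of durations, and we ask for all timing parameters that achieve this.

We solve this synthesis problem exactly, over rational and real algebraic valuations, for *regenerative* automata. These may have any number of clocks and parameters, exponential and uniform delays, time-outs and recursion. They must reset all clocks at each stack operation, and somewhere on each cycle that contains a reset or a non-exponential delay. The solution is a computable Boolean combination of linear inequalities and polynomial equations. When all parameters but one are sleep durations, the rational solutions form a finite union of polyhedra, and the existence of a rational or integer solution is decidable.

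We also synthesize deadlines for aborting a regenerative automaton, and for padding a finite-state program made of sleeps with a common jitter. Finally, polynomial equations are unavoidable even with one clock, and a second clock that is never reset makes emptiness undecidable, even over real algebraic valuations.

**Keywords:** opacity, stochastic timed automata, parameter synthesis, valued fields

## 1 Introduction

The time that a system takes to answer may depend on a secret. A natural defense is to tune internal delays, such as the arguments of `sleep` statements, until the execution time becomes uninformative. André, Lime, Marinho and Sun [ALMS22] turned this idea into a synthesis problem for parametric timed automata (PTAs). They call a system *fully opaque* when the runs that visit a private location and the runs that avoid it have the same set of durations. Two directions that they leave open are the synthesis of all fully opaque valuations and the addition of probabilities.

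**Opacity and probabilities.** The first direction has met with undecidability. Even with one clock, one cannot decide whether some integer valuation is fully opaque [AAL24]. Moreover, full opacity does not protect against repeated measurements. If two secrets give the same durations with different frequencies, the attacker can tell them apart with vanishing error.

We take the two directions together, and require the two *distributions* to coincide. This stronger requirement turns out to admit exact synthesis on a large class of models.

**Contributions for synthesis.** Our main result (Theorem 3) is a terminating algorithm that describes all perfectly opaque real algebraic valuations of a regenerative stochastic PTA. The class contains:

- all stack-free one-clock automata with exponential delays and time-outs;
- all stack-free acyclic automata, with any number of clocks;
- all recursive probabilistic programs with finite-domain variables whose instructions take constant, uniform or exponential time.

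The proof compares Laplace transforms near infinity. Recursion makes these transforms algebraic over exponential polynomials. Races with time-outs give them transcendental coefficients, whose signs have no algebraic description. We avoid signs by working in an algebraically closed valued field, where quantifier elimination leaves only comparisons of growth rates. Growth rates depend on which coefficients vanish, and the Lindemann–Weierstrass theorem says when they do.

**Contributions for repair.** Two further remedies are suggested in [ALMS22]: aborting at a deadline, and waiting for a deadline before answering. We synthesize the deadline together with the other parameters. Aborting is solved for all regenerative automata. Waiting is solved for finite-state sleep programs with a common jitter, using a theorem of Bombieri and Zannier on sparse polynomials.

**Summary of the contributions.** We provide:

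1. exact synthesis for regenerative automata over real algebraic valuations (Theorem 3);
2. polyhedral sets of rational solutions when at most one parameter is not a sleep parameter, which covers the stochastic reading of the program model of [ALMS22] (Corollary 1);
3. exact deadline synthesis in the two settings above (Theorems 4 and 5);
4. negative results that delimit these statements (Theorems 1 and 2).

The table gives the status of the question whether *some* valuation is perfectly opaque. The negative entries in the middle column hold with one clock.

| Valuations | Regenerative, at most one non-sleep parameter | Regenerative | Two clocks, one never reset |
|---|---|---|---|
| integer | decidable | undecidable | undecidable |
| rational | decidable | equivalent to Hilbert's tenth problem over $\mathbb Q$ | undecidable |
| real algebraic | decidable | decidable | undecidable |

**Outline.** Section 2 discusses related works. Sections 3 and 4 define the model and the problems. Section 5 proves the negative results, Section 6 gives the synthesis algorithm, and Section 7 treats repair. Section 8 concludes.

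## 2 Related works

**Opacity and timed automata.** Opacity against an attacker who sees timed traces is undecidable [Cas09]. The execution-time attacker is studied in [ALMS22] and surveyed in [ALL+23]. Without parameters, full opacity against this attacker is coNEXPTIME-complete [DL26].

The closest work is [AAL24], on one-clock PTAs with integer parameters. It gives exact synthesis for a single parameter, and proves undecidability for sufficiently many. Our Theorem 1 follows its idea of encoding arithmetic by divisibility of durations. Reachability with two clocks and two integer parameters is now also known to be undecidable [PTA26]. The works above compare sets of observations. Probabilistic opacity for untimed systems is studied in [BMS15].

**Execution times and stochastic models.** Our model is close to stochastic timed automata [BBB+14] and to Markov chains observed by timed automata [CHKM11]. Analysis through regeneration points and piecewise exponential polynomials is classical in performance evaluation [CKT94, HPRV12], and Section 6.2 is a parametric version of it. Parametric time-outs are optimized approximately in [BKK+15]. The use of the Lindemann–Weierstrass theorem in model checking goes back to [ASSB00].

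The polynomial equations for probabilistic recursion come from [EKM06, EY09]. Without parameters, equivalence is decidable for probabilistic automata [Tze92] and for probabilistic pushdown automata over one letter [FJKW14]. Hensel's lemma is used for such questions in [BCN+23]. In our setting the parameters are unbounded *exponents* of the generating functions, and races also put them in transcendental coefficients. To our knowledge, exact synthesis for equality of execution-time distributions had not been obtained.

**Mitigating information leakage.** Agat [Aga00] removes timing leaks by making branches imitate each other step by step, and [DHW11] extends such padding to probabilistic programs. We keep the structure of the program and find all suitable delays, including those for which the branches do not match step by step (Example 2).

## 3 Preliminaries

### 3.1 Clocks, parameters and guards

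We fix a finite set $\mathbb X$ of clocks and parameters $p_1,\dots,p_k$. A *valuation* is a vector $p\in\mathbb R_{\ge0}^k$. A *term* is an affine function of $p$ with rational coefficients.

A *guard* is a conjunction of clock constraints $x\bowtie a$ and parameter constraints $a\bowtie0$, where $a$ is a term and ${\bowtie}\in\{<,\le,=,\ge,>\}$. An *invariant* is a conjunction of constraints $x\le a$. For a clock valuation $\eta$, we write $\eta+t$ for its delay by $t$, and $[\eta]_R$ for the result of resetting $R\subseteq\mathbb X$.

A *polyhedron* is defined by finitely many strict or non-strict linear inequalities with rational coefficients. We write $\overline{\mathbb Q}$ for the complex algebraic numbers and $\mathbb A$ for the real ones.

### 3.2 Stochastic parametric timed automata

We extend PTAs [AHV93] with random choices and a stack.

**Definition 1 (SPTA).** A *stochastic PTA* $\mathcal A$ has finitely many locations, including distinct initial and final locations $\ell_0,\ell_f$, a finite stack alphabet, and finitely many edges.

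1. Each location has an invariant and a *law*. The law is either $\mathrm{Exp}(\lambda)$ with $\lambda\in\mathbb Q_{\ge0}$, or $\mathrm U(a,\delta)$ with terms $a$ and $\delta$.
2. Each edge has a source, a target, a guard, a positive rational weight and a set of clocks to reset. It may also push or pop a given symbol.

The law $\mathrm{Exp}(\lambda)$ is exponential with rate $\lambda$, and gives an infinite delay if $\lambda=0$. The law $\mathrm U(a,\delta)$ is uniform on $[a,a+\delta]$, and is the constant $a$ if the *width* $\delta$ is zero. We only consider valuations for which all these terms $a,\delta$ are non-negative.

**Semantics.** Given $p$, a run of $p(\mathcal A)$ starts in $\ell_0$ with all clocks at zero. The stack holds a symbol $\bot$ that no edge pushes or pops.

In a location with invariant $\bigwedge_i x_i\le a_i$ and clock valuation $\eta$, the *time-out* is $\max(0,\min_i(a_i(p)-\eta(x_i)))$. It is infinite if there is no invariant. The run samples a delay from the law, and waits for the smaller of this delay and the time-out. It then takes an enabled edge, with probability proportional to its weight. An edge is enabled if its guard holds and, when it pops a symbol, that symbol is on top.

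The run terminates on reaching $\ell_f$. It blocks if the wait is infinite or no edge is enabled.

**Definition 2 (regenerative SPTA).** An edge is a *regeneration* if it resets all clocks. An SPTA is *regenerative* if

1. every edge that pushes or pops is a regeneration, and
2. on every cycle without a regeneration, no clock is reset and all laws are exponential.

Thus a Markov chain may loop freely while several time-outs are running. In an SPTA without clocks, every edge is a regeneration.

**Definition 3 (sleep parameter).** A *sleep location* has a law $\mathrm U(a,\delta)$ and no invariant, and its outgoing edges are regenerations without clock constraints. A *sleep parameter* occurs only in the terms $a$ of sleep locations and in parameter constraints.

**Example 1.** In [ALMS22], an instruction takes a time in $[0,\epsilon]$ and `sleep(a)` takes a time in $[a,a+\epsilon]$. Reading these intervals as uniform laws gives a regenerative SPTA without clocks. Its only non-sleep parameter is $\epsilon$.

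### 3.3 Results from analysis and algebra

We use four known results. The Laplace transform of a measure $\nu$ on $[0,\infty)$ is $\hat\nu(s)=\int e^{-st}\,\nu(dt)$.

**Lemma 1 ([Mik51]).** *Let $\nu$ be a locally finite complex measure on $[0,\infty)$ whose transform converges absolutely for large $s$. Then $\nu$ vanishes on $[0,\Delta)$ iff $\hat\nu(s)=O(e^{-s\Delta})$ as $s\to+\infty$. In particular, $\nu=0$ iff $\hat\nu(s)=0$ for all large $s$.*

This is the theorem on bounded moments: an integrable $f$ for which $\int_0^\Delta e^{nt}f(t)\,dt$ is bounded in $n$ vanishes almost everywhere. One applies it to $f(t)=\nu([0,\Delta-t])$.

In a field with valuation ring $\mathcal O$, write $a\preceq b$ for $a\in b\,\mathcal O$. Note that $a\preceq0$ means $a=0$.

**Lemma 2 ([Rob56, Wei84]).** *Algebraically closed fields with a non-trivial valuation admit effective quantifier elimination in the language of rings with $\preceq$.*

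**Lemma 3 (Lindemann–Weierstrass, see [Bak75]).** *The exponentials of distinct algebraic numbers are linearly independent over $\overline{\mathbb Q}$.*

**Lemma 4 (Bombieri–Zannier, see [BMZ07, FGS08]).** *For coprime $N,D\in\mathbb Q[z_1,\dots,z_n]$, one can compute a bound $B$ with the following property. Let $d\in\mathbb Z^n$, and let $\xi\ne0$ be algebraic and not a root of unity. If $N$ and $D$ both vanish at $(\xi^{d_1},\dots,\xi^{d_n})$, then $d$ is orthogonal to a non-zero integer vector with entries bounded by $B$.*

## 4 Perfect timed opacity problems

### 4.1 Definitions

Fix a private location $\ell_{\mathit{priv}}\ne\ell_f$. For a Borel set $B$, let $\mu_{\mathit{priv}}(B)$ be the probability that $p(\mathcal A)$ terminates at a time in $B$ after visiting $\ell_{\mathit{priv}}$. Define $\mu_{\mathit{pub}}(B)$ likewise for the runs that avoid $\ell_{\mathit{priv}}$.

**Definition 4 (perfect timed opacity).** The automaton $p(\mathcal A)$ is *perfectly opaque* if $\mu_{\mathit{priv}}=c\,\mu_{\mathit{pub}}$ for some constant $c>0$.

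In other words, the odds that a terminating run was private equal $c$, whatever duration the attacker measures.

**Example 2.** In the following program, `secret` is a fair bit and `coin(r)` is true with probability $r$.

```
if secret:
    while coin(1/2): sleep(p1)
else:
    if coin(1/3): sleep(p2)
    while coin(1/4): sleep(p3)
```

The two sets of durations are $p_1\mathbb N$ and $\{0,p_2\}+p_3\mathbb N$. For $p_1=p_3=1$, they coincide iff $p_2$ is an integer. So no finite Boolean combination of polynomial constraints describes the fully opaque valuations.

With $z=e^{-s}$, the two branches have transforms $1/(2-z^{p_1})$ and $(2+z^{p_2})/(4-z^{p_3})$. These agree iff $2z^{p_1}+z^{p_1+p_2}=2z^{p_2}+z^{p_3}$ identically. Hence the program is perfectly opaque iff $p_2=p_1$ and $p_3=2p_1$.

### 4.2 Decision and computation problems

Let $\mathbb D$ be one of $\mathbb N,\mathbb Q,\mathbb A,\mathbb R$.

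> **Perfect timed opacity synthesis problem**
> INPUT: An SPTA $\mathcal A$ and a private location.
> PROBLEM: Describe the valuations $p$ over $\mathbb D$ for which $p(\mathcal A)$ is perfectly opaque.

> **Perfect timed opacity emptiness problem**
> INPUT: An SPTA $\mathcal A$ and a private location.
> PROBLEM: Is this set of valuations empty?

## 5 The theory of perfect timed opacity

Our reductions share one construction. To wait exactly $a$ time units, we reset a clock $x$ and enter a location with law $\mathrm{Exp}(0)$ and invariant $x\le a$.

A *test* is a fragment of automaton that produces a random sign $\pm1$, stored in the location. Its duration $T$ must take countably many values. Its *bias* is the measure $B\mapsto\mathbb E[\mathrm{sign};\,T\in B]$.

Given finitely many tests, we build an automaton that chooses at time 0, uniformly, either a test or a calibration branch. The calibration branch waits for an $\mathrm{Exp}(1)$ delay and produces a fair sign. Sign $+1$ leads to $\ell_f$ through $\ell_{\mathit{priv}}$, and sign $-1$ leads there directly, both in zero time.

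**Lemma 5.** *If all biases are non-negative, this automaton is perfectly opaque iff they are all zero.*

*Proof.* The measures $\mu_{\mathit{priv}}$ and $\mu_{\mathit{pub}}$ have the same non-zero absolutely continuous part, which forces $c=1$. Their difference is a positive combination of the biases. ∎

### 5.1 Undecidability in general

**Theorem 1 (undecidability).** *Over each of $\mathbb N,\mathbb Q,\mathbb A,\mathbb R$, the emptiness problem is undecidable for stack-free SPTAs with two clocks, one of which is never reset.*

*Proof.* Let $y$ be the clock that is never reset. A test *passes* by producing a fair sign, and *fails* by producing $+1$. By Lemma 5, perfect opacity means that no test fails with positive probability. Linear constraints on the parameters are tested by guards. We use two more tests.

- $\mathrm{Div}(a,b)$ repeatedly waits $a$. After each wait, it passes if $y=b$ and fails if $y>b$.
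- $\mathrm{Gap}(a,b)$ waits $a$ and then $a+1$. It then fails if $y=b$ and passes if $y>b$. Otherwise it waits $a$ or $a+1$, at random, and checks again.

The tests $p_i\ge1$ and $\mathrm{Div}(1,p_i)$ force every parameter to be a positive integer. For parameters $a$ and $b$, the tests $\mathrm{Div}(a,b)$ and $\mathrm{Div}(a+1,b)$ then force $b=j\,a(a+1)$ with $j\ge1$.

The test $\mathrm{Gap}(a,b)$ can fail iff $b=na+m(a+1)$ for some $n,m\ge1$. For $j\ge2$, take $n=a+1$ and $m=(j-1)a$. For $j=1$ there is no solution, since $a$ must divide $m$, which makes the sum too large.

We can therefore impose $b=a^2+a$. Squares and linear equations express multiplication, so Hilbert's tenth problem [Mat93] reduces to non-emptiness. ∎

### 5.2 What one clock can express

**Theorem 2 (one clock).** *Consider stack-free one-clock SPTAs with exponential laws.*

1. *For every $H\in\mathbb Z[p]$, one can build such an SPTA whose perfectly opaque valuations are exactly the non-negative zeros of $H$.*
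2. *The emptiness problem for this class is undecidable over $\mathbb N$ and over $\mathbb R$.*

*Proof.* (1) Assume $H=\sum_m h_mp^m\ne0$. Using locations with law $\mathrm{Exp}(1)$ and invariant $x\le p_i$, count the jumps before the time-out, up to $m_i+1$. Keep the current sign if the count is $m_i$, and replace it by a fair sign otherwise. This takes time $p_i$ and multiplies the expected sign by $e^{-p_i}p_i^{m_i}/m_i!$.

Now choose a monomial $m$ with probability $|h_m|\prod_i m_i!/C$, where $C$ normalizes. Start with the sign of $h_m$, and run the gadget for $i=1,\dots,k$. The duration is $\sum_ip_i$, and the expected sign is $H(p)\,e^{-\sum_ip_i}/C$. Running this test twice and multiplying the signs squares this number. Lemma 5 concludes.

(2) Over $\mathbb N$, this follows from (1). Over $\mathbb R$, we use sines as in [Ric68]. Count the jumps modulo 4 during time $p_i$. Produce $+1$ on count 1, $-1$ on count 3, and a fair sign otherwise. The expected sign is $e^{-p_i}\sin p_i$, which we square as before.

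Add a parameter $p_0$. Impose $3<p_0<4$, $\sin p_i=0$ for $0\le i\le k$, and $p_0^{\deg H}H(p_1/p_0,\dots,p_k/p_0)=0$. Then $p_0=\pi$, and the solutions correspond to the zeros of $H$ in $\mathbb N^k$. ∎

A synthesis algorithm must therefore restrict the resets, and must be allowed to output polynomial equations.

## 6 Parameter synthesis for perfect opacity

In this section, $\mathcal A$ is regenerative. We proceed in three steps.

1. We compute the transform of the time between two regenerations.
2. We describe the transform of a whole run by a polynomial system.
3. We eliminate the unknowns of this system in a valued field.

### 6.1 Enriching the automaton

As in [ALMS22], we store in the location a flag that records a visit to $\ell_{\mathit{priv}}$. This gives a private copy $f_1$ and a public copy $f_0$ of $\ell_f$. We turn them into sleep locations with law $\mathrm U(0,0)$, whose only edges are loops that pop each stack symbol, including $\bot$.

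We also make every edge that enters a sleep location a regeneration. This changes nothing, because no clock is read there before being reset. The automaton remains regenerative.

### 6.2 Between two regenerations

An *exponential polynomial* in $y\in\mathbb R^n$ and $s$ is a finite sum of expressions
$$R(s)\;y^m\,e^{\alpha(y)-s\beta(y)} .$$
Here $R\in\overline{\mathbb Q}(s)$, $y^m$ is a monomial, $\alpha$ is affine over $\overline{\mathbb Q}$, and $\beta$ is affine over $\mathbb Q$.

Let $y$ include the parameters. A function $f(y,s)$ is *tame* if the domain of $y$ splits into finitely many polyhedra with the following property. On each of them, for all $s$ above some constant, $f$ is an exponential polynomial divided by a product of widths that do not vanish there.

**Lemma 6.** *Tame functions are effectively closed under sums, products and rational affine substitutions for variables other than $p$. If $f(y,t,s)$ is tame on $t\ge0$ and tends to $0$ as $t\to\infty$ for all $y$ and all $s>0$, then $\int_0^\infty f\,dt$ is effectively tame.*

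*Proof.* Only integration needs an argument. After refining the partition of $y$, we integrate one exponential polynomial between two bounds. Each bound is affine in $y$ or is $+\infty$.

Group the terms as $\sum_\kappa P_\kappa(t)e^{\kappa t}$, where $P_\kappa$ is a polynomial in $t$ and $\kappa=\alpha_t-s\beta_t$ collects the coefficients of $t$ in the exponent. For large $s$, distinct pairs $(\alpha_t,\beta_t)$ give distinct $\kappa$, and only $(0,0)$ gives $\kappa=0$. Termwise integration gives a primitive that is again an exponential polynomial. We evaluate it at the finite bounds.

Suppose that the upper bound is infinite. Since the sum tends to zero, $P_\kappa=0$ whenever $\mathrm{Re}\,\kappa\ge0$. The primitive therefore tends to zero too. ∎

Start a run in $\ell$, with all clocks at zero and $\gamma$ on top of the stack. Let $T$ be the time of its first regeneration. For each regeneration $e$, set
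$$w_{\ell,\gamma,e}(p,s)=\mathbb E\big[e^{-sT};\ \text{the first regeneration is }e\big].$$
We write $w$ for the vector of these functions.

**Lemma 7 (segments).** *One can compute a finite partition of the valuations into polyhedra on each of which:*

1. *for large $s$, each component of $w$ is a computable exponential polynomial divided by a product of non-zero widths, in which sleep parameters occur only in the forms $\beta$;*
2. *$w^\infty=\lim_{s\to\infty}w$ is a computable constant rational vector.*

*Proof.* Fix $\gamma$ and $e$. Let $f_\ell(p,\eta,s)$ be the same expectation for a run that starts with clock valuation $\eta$. We show that $f_\ell$ is tame. We treat the strongly connected components of the graph of non-regeneration edges in reverse topological order.

Let $C$ be the component of $\ell$. An *exit* is an edge from $C$ that is a regeneration or leads outside $C$. Let $\theta_{e'}$ be the sub-probability law of the time of the first exit, on the event that this exit is $e'$. No clock is reset before then, by Definition 2. Hence
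$$f_\ell(p,\eta,s)=\sum_{e'}\int e^{-st}\,g_{e'}(p,\eta+t,s)\;\theta_{e'}(dt).$$
Here $g_e=1$, and $g_{e'}=0$ for the other regenerations. If $e'$ is not a regeneration, has target $\ell'$ and resets $R$, then $g_{e'}(p,\eta,s)=f_{\ell'}(p,[\eta]_R,s)$. This is tame by induction, and at most 1.

By Lemma 6, it suffices to show that $\theta_{e'}$ consists, piecewise in $(p,\eta)$, of a tame density bounded in $t$ and finitely many atoms with affine positions and tame masses.

*Uniform case.* If $\ell$ has law $\mathrm U(a,\delta)$, all its edges are exits. Let $\tau$ be the time-out, which is piecewise affine or infinite. If $\delta=0$, the exit time is $\min(a,\tau)$. Otherwise it has density $1/\delta$ on $[a,a+\delta]\cap[0,\tau)$, and the remaining mass lies at $\tau$. The probability of then choosing $e'$ is piecewise constant. So $\theta_{e'}$ has the required form.

*Exponential case.* Otherwise all laws in $C$ are exponential. Partition the space of $(p,\eta)$ so as to fix the truth of the parameter constraints, and the order and signs of the numbers $a(p)-\eta(x)$, for all constraints $x\bowtie a$ of $\mathcal A$. Let $t_1<\dots<t_n$ be the positive ones, with $t_0=0$ and $t_{n+1}=\infty$.

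At each $t_j$, and on each interval $(t_j,t_{j+1})$, the partition determines which edges are enabled and which locations have time-out zero. A chain of instantaneous moves is a finite Markov chain, so its outcomes have rational probabilities. By memorylessness, the run inside $C$ follows a rational sub-generator $\Lambda_j$ on $(t_j,t_{j+1})$, and a rational substochastic matrix $M_j$ at $t_j$.

On $(t_j,t_{j+1})$, the density of $\theta_{e'}$ is thus a rational combination of entries of
$$M_0\,e^{\Lambda_0(t_1-t_0)}M_1\cdots M_j\,e^{\Lambda_j(t-t_j)} .$$
The atom at $t_{j+1}$ is another such combination, evaluated at $t=t_{j+1}$, and the atom at 0 is rational. By the Jordan decomposition, these entries are exponential polynomials. The density is bounded by the largest rate. This completes the induction.

Now take $\eta=0$. If $\ell$ is a sleep location, $w_{\ell,\gamma,e}$ is a piecewise constant multiple of $e^{-sa}$ or of $e^{-sa}(1-e^{-s\delta})/(s\delta)$. Otherwise the run meets no sleep location before its first regeneration. Once the truth of the parameter constraints is fixed, the computation above then involves no sleep parameter. This proves (1).

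Finally, $w^\infty$ gives the probabilities of regenerating in zero time. These are absorption probabilities of a finite rational Markov chain, which depends only on the signs of the terms of $\mathcal A$. Refining the partition by these signs proves (2). ∎

### 6.3 Recursion

Fix a polyhedron of Lemma 7. Start again in $\ell$, with zero clocks and $\gamma$ on top. Let $X[\ell,\gamma,\ell']$ be the transform of the time at which this $\gamma$ is popped, on the event that the pop leads to $\ell'$. Conditioning on the first regeneration $e$, with target $\ell_e$, gives
$$
\begin{aligned}
X[\ell,\gamma,\ell']={}&\sum_{e\text{ pops }\gamma,\ \ell_e=\ell'}w_{\ell,\gamma,e}
\;+\sum_{e\text{ keeps the stack}}w_{\ell,\gamma,e}\,X[\ell_e,\gamma,\ell']\\
&+\sum_{e\text{ pushes }\gamma'}w_{\ell,\gamma,e}\sum_{\ell''}X[\ell_e,\gamma',\ell'']\,X[\ell'',\gamma,\ell'] .
\end{aligned}
$$
We abbreviate this as $X=F(w,X)$. For each $s>0$, the vector $X$ is the least non-negative solution, since iterating $F$ from 0 sums the runs by the height of their derivation trees [EKM06, EY09]. The components $X_1=X[\ell_0,\bot,f_1]$ and $X_0=X[\ell_0,\bot,f_0]$ are $\hat\mu_{\mathit{priv}}$ and $\hat\mu_{\mathit{pub}}$.

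Being least is a property of the order. We replace it by a property of the behavior at infinity.

The limit $X^\infty=\lim_{s\to\infty}X$ counts the runs of duration zero. It is therefore the least non-negative solution of $X=F(w^\infty,X)$, a constant real algebraic vector that is computable by Tarski's procedure. Put $u=w-w^\infty$ and $Y=X-X^\infty$. Both are non-negative and tend to zero as $s\to\infty$.

**Lemma 8.** *After deleting a computable set of components of $Y$ that are identically zero, $Y$ satisfies a computable system*
$$Y=JY+G(u,Y)\tag{1}$$
*with constant real algebraic coefficients. The matrix $\mathrm{Id}-J$ is invertible. The polynomial map $G$ has no constant term, and no monomial that is a single variable $Y_i$.*

*Proof.* Expand $F(w^\infty+u,X^\infty+Y)-X^\infty$ as $JY+G(u,Y)$. All coefficients are non-negative, and $G$ has the stated form.

Fix $p$ and $s>0$, and let $g=G(u,Y)$. Iterating $Y=JY+g$ shows that $Y'=\sum_{n\ge0}J^ng$ converges and that $Y'\le Y$. Then $Y'=JY'+g\ge JY'+G(u,Y')$, so $F(w,X^\infty+Y')\le X^\infty+Y'$. Iterating $F$ from 0 gives $X\le X^\infty+Y'$. Hence $Y=Y'$.

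Consider an irreducible diagonal block of $J$ with spectral radius at least 1. Let $v$ be its positive left Perron vector, extended by zeros. Then $vJ\ge v$, so the non-negative sequence $vJ^ng$ is non-decreasing. It is also summable, so it is zero. Thus $vY=0$, and $Y$ vanishes on the block.

Delete all such blocks. The remaining matrix has spectral radius less than 1. ∎

### 6.4 Elimination in a valued field

An *exponential equation* has the form $\sum_jP_j(p,c)\,e^{\alpha_j(p)}=0$, where the $P_j$ are polynomials and the $\alpha_j$ are affine, all over $\overline{\mathbb Q}$. We require that it contain no sleep parameter. The next statement includes a deadline $\Delta$ for use in Section 7.

**Proposition 1 (elimination).** *On each polyhedron of Lemma 7, for real $p$, complex $c$ and real $\Delta\ge0$, each of the conditions*

- *(a) $\mu_{\mathit{priv}}=c\,\mu_{\mathit{pub}}$,*
- *(b) $\mu_{\mathit{priv}}$ and $c\,\mu_{\mathit{pub}}$ agree on $[0,\Delta)$*

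*is equivalent to a computable Boolean combination of exponential equations and rational linear inequalities in $(p,\Delta)$. For (a), $\Delta$ does not occur.*

*Proof.* Let $\mathcal U$ be a non-principal ultrafilter on $\mathbb N$, and let $\mathbb K=\mathbb C^{\mathbb N}/\mathcal U$. This field is algebraically closed. The classes of bounded sequences form a proper valuation ring. Its maximal ideal $\mathfrak m$ contains the classes of sequences that tend to zero, and non-zero constants are units. The algorithm never computes in $\mathbb K$, which only serves to justify it.

*Step 1: isolating the solution.* If the entries of $u$ lie in $\mathfrak m$, then (1) has at most one solution with entries in $\mathfrak m$. Indeed, let $Y,Y'$ be two such solutions. By the form of $G$, we have $G(u,Y)-G(u,Y')=S\,(Y-Y')$ for a matrix $S$ over $\mathfrak m$. Thus $(\mathrm{Id}-J-S)(Y-Y')=0$. The determinant is congruent to $\det(\mathrm{Id}-J)\ne0$ modulo $\mathfrak m$, so $Y=Y'$.

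Consider the first-order formula
$$\Phi(u,c,\omega):\quad\exists Y\text{ with entries in }\mathfrak m,\quad Y=JY+G(u,Y)\ \wedge\ (X_1^\infty+Y_1)-c\,(X_0^\infty+Y_0)\preceq\omega ,$$
where deleted components of $Y$ are read as 0. Take $\omega(s)=0$ for (a), and $\omega(s)=e^{-s\Delta}$ for (b).

Fix $p,c,\Delta$ and any real sequence $s_n\to+\infty$. A function $f$ of $s$ defines an element $[f]$ of $\mathbb K$, the class of $(f(s_n))_n$. The entries of $[u]$ and $[Y]$ lie in $\mathfrak m$. By uniqueness,
$$\Phi([u],c,[\omega])\iff[X_1-cX_0]\preceq[\omega].\tag{2}$$

*Step 2: removing the unknowns.* Apply Lemma 2 to $\Phi$, treating its algebraic constants as further free variables. We obtain a Boolean combination of atoms $P(u,c,\omega)\preceq P'(u,c,\omega)$, where $P,P'$ are polynomials over $\overline{\mathbb Q}$.

Substitute the expressions of Lemma 7. Multiply both sides of each atom by a common denominator, made of widths and a non-zero polynomial in $s$. Each side becomes
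$$\Theta(s)=\sum_jk_j(p,c)\,s^{n_j}e^{-s\beta_j(p,\Delta)},$$
where each $k_j$ is the left-hand side of an exponential equation.

Group the terms that have the same value of $(\beta_j,n_j)$. If all groups cancel, then $\Theta=0$. Otherwise $\Theta\sim k\,s^ne^{-s\beta}$ with $k\ne0$, where $\beta$ is least, and then $n$ greatest, among the groups that do not cancel.

These leading terms decide whether $[\Theta]\preceq[\Theta']$. They are in turn determined by the order of the numbers $\beta_j(p,\Delta)$ on both sides, and by which subsums of the $k_j(p,c)$ vanish. Enumerating the cases gives a formula $\Psi(p,c,\Delta)$ of the required form that is equivalent to (2). Crucially, $\Psi$ does not depend on the sequence $(s_n)$.

*Step 3: returning to measures.* If $X_1-cX_0=O(\omega)$ as $s\to\infty$, then (2) holds, and so does $\Psi$. Otherwise there is a sequence $s_n\to\infty$ with $|(X_1-cX_0)(s_n)|>n\,\omega(s_n)$. Then (2) fails for this sequence, and so does $\Psi$. Hence $\Psi$ holds iff $X_1-cX_0=O(\omega)$. Lemma 1 concludes. ∎

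### 6.5 Synthesis and correctness

On each polyhedron of Lemma 7, the algorithm computes system (1) and the formula of Proposition 1(a). It then removes first $c$ and then the exponentials, as follows.

**Theorem 3 (synthesis).** *Given a regenerative SPTA $\mathcal A$, one can compute a Boolean combination $K$ of*

- *linear inequalities with rational coefficients over all parameters, and*
- *polynomial equations with real algebraic coefficients over the non-sleep parameters,*

*with the following property. For every valuation $p$ whose non-sleep parameters are algebraic, $p(\mathcal A)$ is perfectly opaque iff $p\models K$.*

*Proof.* Fix a polyhedron of Lemma 7, and let $\Psi(p,c)$ be the formula for (a). Both measures are non-negative, so perfect opacity is equivalent to $\exists c\in\mathbb C\ (c\ne0\wedge\Psi(p,c))$.

Put $\Psi$ in disjunctive normal form. The linear inequalities do not involve $c$. The equations are polynomial in $c$. Treat their coefficients as free variables, and eliminate $c$ in the theory of algebraically closed fields. Substituting the coefficients back leaves equations
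$$\sum_jP_j(p)\,e^{\alpha_j(p)}=0$$
in the non-sleep parameters.

When these parameters are algebraic, so are all $P_j(p)$ and $\alpha_j(p)$. By Lemma 3, the equation holds iff the indices can be partitioned into classes such that, on each class, the $\alpha_j(p)$ are equal and the $P_j(p)$ sum to zero. This is a finite disjunction of systems of polynomial equations over $\overline{\mathbb Q}$. Since $p$ is real, we can split them into real and imaginary parts.

Conjoin the result with the polyhedron, and let $K$ be the disjunction over all polyhedra. ∎

### 6.6 A decidable subclass

**Corollary 1 (decidability).** *Consider regenerative SPTAs.*

1. *The emptiness problem is decidable over $\mathbb A$.*
2. *If at most one parameter is not a sleep parameter, the perfectly opaque rational valuations are the rational points of a computable finite union of polyhedra. Emptiness is then decidable over $\mathbb Q$ and $\mathbb N$, and the infimum of any rational linear cost over the solutions is computable.*
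3. *Without this restriction, non-emptiness over $\mathbb Q$ is equivalent to Hilbert's tenth problem over $\mathbb Q$.*

*Proof.* (1) The first-order theory of $\mathbb A$ is decidable.

(2) A polynomial equation in one variable is either trivial or has a finite, computable set of rational roots. So $K$ becomes linear, and linear and integer programming apply.

(3) On rational valuations, an equation with algebraic coefficients splits into rational equations along a basis of a number field. Inequalities and disequations are Diophantine over $\mathbb Q$, using four squares and inverses. The converse follows from Theorem 2, after writing each unknown as a difference of two parameters. ∎

**Remark 1.** Inputs and secret values that occur only in parameter constraints are sleep parameters. To compare two secrets, toss a coin between two copies of the program, one for each secret, and declare the first copy private. In case (2), the inputs and both secrets can then be quantified universally in linear arithmetic. This gives the delays that are safe for all inputs and secrets.

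## 7 "Repairing" a non-opaque SPTA

Fix a rational $c>0$. We say that $p(\mathcal A)$ is *$c$-opaque before $\Delta$* if $\mu_{\mathit{priv}}$ and $c\,\mu_{\mathit{pub}}$ agree on $[0,\Delta)$. It is *$c$-opaque after $\Delta$* if they agree on $(\Delta,\infty)$.

Suppose that the secret is drawn at the start with odds $c$, and that the execution time $T$ is almost surely finite. The first property then says that $\min(T,\Delta)$ is independent of the secret. The second says the same of $\max(T,\Delta)$.

Both repairs use a clock that is never reset. Theorem 1 shows that unrestricted use of such a clock leads to undecidability.

### 7.1 Aborting at a deadline

**Theorem 4 (aborting).** *Given a regenerative SPTA and a rational $c>0$, one can compute a constraint $K(p,\Delta)$ of the form of Theorem 3, with $\Delta$ counted as a sleep parameter. Whenever the non-sleep parameters are algebraic, $K$ holds iff $p(\mathcal A)$ is $c$-opaque before $\Delta$.*

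*Proof.* Substitute $c$ in the formula of Proposition 1(b), and apply Lemma 3 as in the proof of Theorem 3. ∎

**Example 3.** In Example 2, take $p_2=p_1$ and $p_3\ne2p_1$. The two transforms differ by $(z^{2p_1}-z^{p_3})/((2-z^{p_1})(4-z^{p_3}))$. So aborting at $\Delta$ hides the secret iff $\Delta\le\min(2p_1,p_3)$.

### 7.2 Waiting for a deadline

Waiting concerns the tails of the distributions, and leads to a divisibility problem.

Let $P\in\mathbb Q[\sigma,z_1^{\pm1},\dots,z_n^{\pm1}]$, and let $d\in\mathbb Q^n$ have common denominator $q$. We write $P_d=P(\sigma,\xi^{qd_1},\dots,\xi^{qd_n})$. Divisibility between two such Laurent polynomials in $\xi$ does not depend on the choice of $q$. The descent in the next proof is modeled on the gcd algorithm of [FGS08].

**Lemma 9.** *Let $N,D\in\mathbb Q[\sigma,z_1^{\pm1},\dots,z_n^{\pm1}]$. Assume that $D\ne0$ whenever $|\sigma|\le1/2$ and all $|z_i|=1$. Then the vectors $d\in\mathbb Q^n$ such that $D_d$ divides $N_d$ in $\mathbb Q(\sigma)[\xi^{\pm1}]$ form a computable finite union of linear subspaces.*

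*Proof.* We use induction on $n$. Every factor of $D$ satisfies the hypothesis, and so stays non-zero under each substitution. We may therefore assume that $N$ and $D$ are coprime. If $D$ has a single monomial in $z$, every $d$ is a solution. This covers the cases $n=0$ and $N=0$.

Otherwise, find a rational $\sigma_0\in(0,1/2)$ at which no coefficient of $D$ vanishes and at which $N$ and $D$ stay coprime. By resultants, only finitely many values fail.

Let $d$ be a solution. If two monomials of $D$ give the same power of $\xi$, then $d$ lies in one of finitely many known hyperplanes.

If not, $D_d(\sigma_0,\xi)$ has at least two monomials, and hence an algebraic root $\xi_0\ne0$. By hypothesis $|\xi_0|\ne1$. The leading coefficient of $D_d$ does not vanish at $\sigma_0$, so divisibility persists at $\sigma_0$, and $N_d(\sigma_0,\xi_0)=0$. Multiply $N(\sigma_0,z)$ and $D(\sigma_0,z)$ by monomials to obtain coprime polynomials. By Lemma 4, $d$ again lies in one of finitely many computable hyperplanes.

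Parametrize each of these hyperplanes as $d=Md'$, with $M$ an integer matrix and $d'\in\mathbb Q^{n-1}$. The substitution $z_i=\prod_j(z'_j)^{M_{ij}}$ preserves the hypothesis on $D$, so the induction applies. ∎

**Theorem 5 (waiting).** *Let $\mathcal A$ be an SPTA without clocks or stack operations, in which every law has the form $\mathrm U(a,0)$ or $\mathrm U(a,\epsilon)$ for one fixed term $\epsilon$. Let $c>0$ be rational. The rational pairs $(p,\Delta)$ for which $p(\mathcal A)$ is $c$-opaque after $\Delta$ are the rational points of a computable finite union of polyhedra.*

*Proof.* Add the flag of Section 6.1. Restrict to a polyhedron that fixes the truth of the guards and the sign of $\epsilon$. If $\epsilon=0$, all delays are constant, and $\sigma$ does not occur below. Let $\nu=\mu_{\mathit{priv}}-c\,\mu_{\mathit{pub}}$.

*Step 1: the transform.* List the lower bounds of the laws as $a_1,\dots,a_{n-1}$. Put $a_n=\epsilon$ and $d_i=a_i(p)$.

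Let $\Pi$ be the transition matrix on the non-final locations that can reach a final one. Its spectral radius is less than 1. Multiply the row of each location by $z_i$ if its law is $\mathrm U(a_i,0)$, and by $z_i\sigma(1-z_n)$ if its law is $\mathrm U(a_i,\epsilon)$. Call the result $A$, and let $D=\det(\mathrm{Id}-A)$. Cramer's rule gives $N\in\mathbb Q[\sigma,z]$ with
$$\hat\nu(s)=N_d/D_d\qquad\text{at }\ \sigma=1/(\epsilon s),\quad\xi=e^{-s/q}.$$

When $|\sigma|\le1/2$ and all $|z_i|\le1$, the entries of $A$ are dominated by those of $\Pi$, so $D\ne0$. Moreover, $D(\sigma,1,\dots,1)$ is a non-zero constant.

*Step 2: a criterion.* We claim that $\nu$ vanishes on $(\Delta,\infty)$ iff $N_d/D_d$ is a polynomial in $\xi$ over $\mathbb Q(\sigma)$ of degree at most $q\Delta$.

Expand $N_d/D_d=\sum_{m\ge0}R_m(\sigma)\xi^m$. Each $R_m$ is rational and has no pole at 0. So $R_m(1/(\epsilon s))\,e^{-sm/q}$ is the transform of a measure $\rho_m$, made of an atom at $m/q$ and an analytic density on $(m/q,\infty)$.

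Let $\nu_m=\rho_0+\dots+\rho_m$. Cauchy's estimates give $\hat\nu-\hat\nu_m=O(e^{-s(m+1)/q})$. By Lemma 1, $\nu$ and $\nu_m$ agree on $[0,(m+1)/q)$.

($\Rightarrow$) Let $m/q>\Delta$. The density of $\nu_{m-1}$ is analytic on $((m-1)/q,\infty)$ and vanishes just below $m/q$. It therefore vanishes on this whole half-line. Hence $\rho_m=\nu=0$ on $[m/q,(m+1)/q)$, and $R_m=0$ by analyticity.

($\Leftarrow$) Since $D_d(\sigma,1)$ is a non-zero constant, $D_d$ is primitive over $\mathbb Q[\sigma]$. By Gauss's lemma, all $R_m$ are polynomials. So on $(\Delta,\infty)$, the measure $\nu$ has no atom and has a polynomial density. This density is zero because $\nu$ is finite.

*Step 3: synthesis.* Since $D_d(\sigma,0)\ne0$, the quotient $N_d/D_d$ is a polynomial as soon as it is a Laurent polynomial. By Lemma 9, this happens on a computable finite union of subspaces.

Split these subspaces according to the order of the exponents that the monomials of $N$ and $D$ receive. On each piece, either $N_d=0$, or $(\deg N_d-\deg D_d)/q$ is a fixed linear form in $d$. The criterion of Step 2 is then a linear constraint on $(d,\Delta)$, and $d$ is affine in $p$. ∎

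## 8 Conclusion

We showed that the real algebraic timing parameters that make the execution time independent of a secret can be synthesized exactly for regenerative stochastic PTAs. For programs made of sleeps with a common parametric jitter, even recursive ones, the rational solutions form a finite union of polyhedra. The set-based notion of full opacity has no such description, already for three sleep statements.

**Theory.** We give no complexity bound. Theorem 5 does not cover recursion, where one must decide when an algebraic function becomes a polynomial under a monomial substitution. Another open case is recursion while a clock keeps running, which our polynomial system does not describe.

**Applications.** The algorithms have not been implemented. Perfect opacity also assumes that the probabilities of the model are exact. A natural next step is to bound the leakage of a synthesized valuation when they are only estimated.
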